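# Control-constrained tracking problems with white noise data: when the unregularized solution is nearly optimal at every target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear tracking problems with box constraints and without control costs, where the desired state is observed in Gaussian white noise of level $\delta$. The control-to-state map is assumed to smooth by $s>n/2$ derivatives and to admit localized test functions of the same order. We prove that the unregularized solution is locally minimax at every desired state, up to powers of $|\log\delta|$ and an additive term of order $\delta^2$. The error is measured by the excess cost or the squared state error, and no bang-bang, measure or source condition is needed. The result covers the Poisson equation with Dirichlet conditions on convex polygons. For the excess cost, it fails on the ball in three dimensions. If the test functions do not degenerate, we also obtain an a posteriori error bound. Finally, we derive convergence rates for the controls under the usual measure condition with exponent $\kappa$. These are minimax for $\kappa\le1$ and distributed controls under a two-sided smoothing condition.

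**Key words.** optimal control, bang-bang control, white noise, local minimax risk, a posteriori error estimate

**AMS subject classifications.** 49K40, 49N45, 62C20, 65J20

## 1. Introduction

We consider the minimization of

$$J_z(u):=\tfrac12\|Su-z\|_Y^2 \tag{1.1}$$

over the set

$$U_{ad}:=\{u\in L^2(D):\ u_a\le u\le u_b\ \text{a.e. on } D\}. \tag{1.2}$$

Here $D\subset\mathbb R^n$ is bounded, and $S$ is a linear smoothing operator with values in a Hilbert space $Y$. The solution $u_z$ is often bang-bang, but it may also have singular parts.

Suppose that only a measurement $z^\delta=z+\delta\xi$ is available, where $\xi$ is Gaussian white noise. The simplest method inserts the data into the problem and solves

$$\min_{u\in U_{ad}}\ \tfrac12\|Su\|_Y^2-(z^\delta,Su). \tag{1.3}$$

Since (1.1) is ill-posed and $z^\delta$ is in general not even an element of $Y$, one would expect to need a regularization parameter, adapted to the unknown structure of $u_z$. This raises two questions.

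1. How much does (1.3) lose against the best possible method?
2. Can its error be estimated from the data alone?

Let us describe the related work. D. Wachsmuth [20] chooses the Tikhonov parameter for (1.1) a posteriori, so that it balances the discretization error. His analysis rests on a measure condition for the adjoint state (Assumption 3.1 below), whose exponent the rule does not need to know. This condition, possibly combined with a source condition, also underlies the regularization estimates in [19, 21] and the discretization estimates in [9]. Noise that is bounded in $Y$ is treated in [21], and sample average approximations of bang-bang problems in [13]. For white noise in unconstrained inverse problems we refer to [6].

In statistical terms, (1.3) is a least squares estimator over a convex set. Its worst-case rates are classically derived from entropy bounds [3]. Such estimators are admissible up to a universal constant, but they can be far from minimax [7], and the loss is then caused by their bias [12]. Local minimax bounds near particular classes of signals are known for isotonic regression [8]. Adaptive confidence balls are known for univariate isotonic and convex regression [2]. We are not aware of such results for (1.1).

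Our main result is Theorem 2.4. It requires Assumptions 1.1 and 1.3, which concern only the operator. Let $z\in Y$ be arbitrary, let $L=|\log\delta|$, and let $t^2$ be the expected excess cost or the mean squared state error of (1.3). Then one of the following holds:

- $t^2\le cL^3\delta^2$, which is the parametric rate up to logarithms;
- every method has mean squared state error at least $c\,t^2/L^6$ for some desired state within distance $cLt$ of $z$.

The competitors include Tikhonov regularization with any parameter choice rule and any discretization. A competitor may be much better at $z$ itself, but not throughout this neighborhood.

If Assumption 1.3 holds with a constant weight, the bias of (1.3) is bounded by its standard deviation, up to logarithms and a term of order $\delta$. This answers the second question; see Theorem 2.6. The $L^1$-error of the control is treated in Section 3, under the measure condition and in the worst-case sense only. In Section 4 we verify the assumptions for elliptic equations and show by an example that Assumption 1.3 cannot be dropped.

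**1.1. Notation.** The norm and inner product of $Y$ carry no subscript. Throughout, $0<\delta\le 1/e$ and $L:=|\log\delta|$. Generic constants $c,c'>0$ may depend on $S$, $D$, the control bounds and the constants in the assumptions. They never depend on $z$ or $\delta$.

A *cell of level* $j\ge0$ is a nonempty intersection of $D$ with a half-open dyadic cube of side $2^{-j}$. Cells of different levels are regarded as different objects, so each cell of positive level has one parent.

**1.2. Assumptions and preliminary results.** Let $D$ be a bounded Borel set with a finite Borel measure $\mu$, and let $Y$ be separable. Let $u_a\le u_b$ belong to $L^\infty(D)$. We write $\|u\|_{-s}$ for the norm of the measure $u\mu$ in $H^{-s}(\mathbb R^n)$.

**Assumption 1.1.** *The operator $S:L^2(D)\to Y$ is injective, and $\|Su\|\le c\|u\|_{-s}$ for some $s>n/2$. We set $a:=s-n/2$.*

Under this assumption $S$ extends to a bounded operator on $H^{-s}(\mathbb R^n)$. Let $G(x)\in Y$ be the image of the Dirac measure at $x$. Then $G$ is bounded and continuous, and $(S^*v)(x)=(G(x),v)$. In particular, $S^*$ maps $Y$ to $L^\infty(D)$, as in [20].

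Fix an integer $q>a$. By scaling,

$$\int_{\mathbb R^n}\min(1,\ell|\nu|)^{2q}\,|\nu|^{-2s}\,d\nu=c\,\ell^{2a}. \tag{1.4}$$

**Lemma 1.2.** *Let Assumption 1.1 hold. For each cell $Q$ of level $j$ there is a subspace $E_Q\subset Y$ with $\dim E_Q\le c$ and $\operatorname{dist}(G(x),E_Q)\le c\,2^{-ja}$ for all $x\in Q$.*

*Proof.* Let $x_i$ and $\lambda_i$ be the standard Lagrange nodes and basis functions for polynomials of degree less than $q$, scaled to the cube of $Q$. By Taylor's formula, the Fourier transform of the functional $\varphi\mapsto\varphi(x)-\sum_i\lambda_i(x)\varphi(x_i)$ is bounded by $c\min(1,2^{-j}|\nu|)^q$. By (1.4), its $H^{-s}$-norm is at most $c\,2^{-ja}$. Take $E_Q:=\operatorname{span}\{G(x_i)\}$. ∎

The second assumption says that $S$ does not smooth more than this. The weight $w$ allows for a degeneration at a Dirichlet boundary.

**Assumption 1.3.** *There is a measurable $w:D\to(0,1]$ such that*

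$$\|G(x)\|\le c\,w(x)\,(1+|\log w(x)|)^{1/2}\quad\text{a.e. on } D.$$

*Moreover, on each level $j$, all but at most $c$ cells can be divided into at most $c$ classes with the following property. For the cells $Q$ of a class there are $v_Q\in Y$ such that*

- *$S^*v_Q\ge w_j:=\min(2^{-ja},w)$ on $Q$,*
- *$S^*v_Q=0$ on the other cells of the class,*
- *$\|\sum_Q\beta_Qv_Q\|^2\le c\sum_Q\beta_Q^2$ for all real $\beta_Q$.*

Both assumptions hold, with $w\equiv1$, under the classical condition of [14],

$$c'\|u\|_{-s}\le\|Su\|\le c\|u\|_{-s},\qquad s>n/2. \tag{1.5}$$

Indeed, by the lower bound and the Riesz theorem there is a bounded linear map $B:H^s(\mathbb R^n)\to Y$ with $S^*B\varphi=\varphi|_D$. Let $\chi_Q$ be a scaled smooth cutoff that equals one on the cube of $Q$ and is supported in the tripled cube. Set $v_Q:=2^{-ja}B\chi_Q$, and form classes of cells whose tripled cubes are disjoint. For integers $r\ge0$,

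$$\Big\|\sum_Q\beta_Q2^{-ja}\chi_Q\Big\|_{H^r}^2\le c\,2^{2j(r-s)}\sum_Q\beta_Q^2 .$$

Interpolation gives the case $r=s$.

We will use three facts about a standard Gaussian vector $g$ in $\mathbb R^k$.

**Proposition 1.4.**

(a) *(Šidák [16]) If $|a_i|\le1$, then $\mathbb P(|a_i\cdot g|\le1,\ i=1,\dots,k)\ge0.68^k$.*

(b) *(Talagrand [17]) For closed $K$, $\ \mathbb E\operatorname{dist}(g,K)^2\le-2\log\mathbb P(g\in K)$.*

(c) *(See [5].) If $F$ has Lipschitz constant $\Lambda$, then $\operatorname{Var}F(g)\le\Lambda^2$ and $\mathbb P(F(g)-\mathbb EF(g)>\Lambda\tau)\le e^{-\tau^2/2}$ for $\tau>0$. The same holds for measurable functions of white noise on $Y$ that are $\Lambda$-Lipschitz under shifts by elements of $Y$.*

Part (b) is the transportation inequality applied to the law of $g$ conditioned on $K$.

**1.3. Optimality conditions.** White noise is the formal series $\xi=\sum_i\xi_ie_i$, with an orthonormal basis $(e_i)$ and independent standard normal variables $\xi_i$. An *estimator* is a measurable function of the coefficients of $z^\delta$.

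The series $S^*\xi=\sum_i\xi_iS^*e_i$ converges in $L^2(D)$, almost surely and in mean square. For an orthogonal projection $P$ of finite rank and a.e. $x$, the variable $(S^*(I-P)\xi)(x)$ is centered Gaussian with standard deviation $\|(I-P)G(x)\|$.

Let $f$ be an element of $Y$, possibly with noise added, and put $(f,Su):=(S^*f,u)_{L^2(D)}$. Let $u_f$ be the unique minimizer of $\frac12\|Su\|^2-(f,Su)$ over $U_{ad}$. With $y_f:=Su_f$ and $p_f:=S^*y_f-S^*f$, it is characterized by

$$(p_f,u-u_f)_{L^2(D)}\ge0\qquad\forall u\in U_{ad}.$$

Thus $u_f=u_a$ where $p_f>0$, and $u_f=u_b$ where $p_f<0$. Adding two such inequalities gives

$$\|y_f-y_{f'}\|^2\le(f-f',\,y_f-y_{f'}). \tag{1.6}$$

Hence $u_f$ depends weakly continuously, and so measurably, on $S^*f$. It also follows that

$$\|y_{f+h}-y_f\|\le\|h\|\qquad\forall h\in Y. \tag{1.7}$$

For $z\in Y$, the *excess cost* of $u\in U_{ad}$ is

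$$\mathcal E_z(u):=J_z(u)-J_z(u_z)=\tfrac12\|Su-y_z\|^2+\int_D|p_z|\,|u-u_z|\,d\mu. \tag{1.8}$$

We write $u^\delta$ for the solution of (1.3) and $y^\delta:=Su^\delta$. As is usual in statistics [10], we define the *degrees of freedom* by

$$d=d(z,\delta):=\delta^{-1}\,\mathbb E(\xi,y^\delta).$$

**Lemma 1.5.** *Let Assumption 1.1 hold, and let $V=V(z,\delta):=\mathbb E\|y^\delta-\mathbb Ey^\delta\|^2$.*

(a) *Both $\mathbb E\,\mathcal E_z(u^\delta)$ and $\mathbb E\|y^\delta-y_z\|^2$ are at most $\delta^2d$.*

(b) *If $P$ is an orthogonal projection of rank $k$, then $\mathbb E(P\xi,y^\delta)\le\min(\delta k,\sqrt{kV})$.*

(c) *The function $\delta\mapsto\delta\,d(z,\delta)$ is nondecreasing.*

*Proof.* Testing the optimality condition for $u^\delta$ with $u_z$ gives

$$\mathcal E_z(u^\delta)+\tfrac12\|y^\delta-y_z\|^2\le\delta(\xi,y^\delta-y_z).$$

Together with (1.8), this proves (a).

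The state $y':=y_{z+\delta(I-P)\xi}$ is independent of $P\xi$, and $\|y^\delta-y'\|\le\delta\|P\xi\|$ by (1.7). So $\mathbb E(P\xi,y^\delta)=\mathbb E(P\xi,y^\delta-y')\le\delta k$. Subtracting $\mathbb Ey^\delta$ instead of $y'$ gives the other bound in (b). Part (c) follows from (1.6). ∎

## 2. Local optimality of the unregularized solution

In this section Assumptions 1.1 and 1.3 are in force, and $z\in Y$ is arbitrary. We compare (1.3) with the *local minimax risk*

$$\mathfrak M(z,r):=\inf_{\tilde y}\ \sup_{\|z'-z\|\le r}\mathbb E\,\|\tilde y(z'+\delta\xi)-y_{z'}\|^2 .$$

The infimum runs over all estimators, which may depend on $z$, $r$ and $\delta$. By (1.8), any method that returns admissible controls has worst-case expected excess cost at least $\frac12\mathfrak M(z,r)$ on this ball.

Nothing is known about the switching set of $u_z$, so we cannot construct difficult alternatives from it. We construct them from the fluctuations of $u^\delta$ instead. Define the deterministic functions

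$$\bar u:=\mathbb Eu^\delta,\qquad m:=\tfrac12\,\mathbb E|u^\delta-\bar u| .$$

Since $m=\mathbb E(u^\delta-\bar u)_+\le u_b-\bar u$, and likewise $m\le\bar u-u_a$, we have

$$\bar u+v\in U_{ad}\qquad\text{whenever }|v|\le m. \tag{2.1}$$

**2.1. Counting the degrees of freedom.** For a cell $Q$ of level $j$ let

$$b(Q):=\int_Qw_j\,m\,d\mu .$$

We call $Q$ *$\eta$-heavy* if $b(Q)>\eta$. Let $N(\eta)$ be the number of $\eta$-heavy cells, and let $k(\eta)$ be the largest number of them in one class of Assumption 1.3.

Since $b(Q)\le c\,2^{-ja}$, the number $N(\eta)$ is finite. For $\eta\ge\delta$, heavy cells occur on at most $cL$ levels. Therefore

$$N(\eta)+1\le cL\,(k(\eta)+1)\qquad\text{for }\eta\ge\delta. \tag{2.2}$$

The parent of a heavy cell is heavy. Hence the cells that are not $\eta$-heavy, and that have level zero or an $\eta$-heavy parent, form a partition $\mathcal Q_\eta$ of $D$. It has at most $c(N(\eta)+1)$ elements. This is the adaptive partition of Birman and Solomyak [4].

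**Lemma 2.1.** *For each $\eta>0$ there is an orthogonal projection $P$ of rank at most $c(N(\eta)+1)$ such that*

$$\mathbb E((I-P)\xi,y^\delta)\le c\,L\eta\,(N(\eta)+1)+c\,\delta .$$

*Proof.* Let $P$ project onto the sum of the spaces $E_Q$, $Q\in\mathcal Q_\eta$. Put $X:=S^*(I-P)\xi$, and let $\varsigma(x)$ be the standard deviation of $X(x)$.

On a cell $Q\in\mathcal Q_\eta$ of level $j$ we have $\varsigma\le\min(c\,2^{-ja},\|G\|)$ by Lemma 1.2. Distinguishing the cases $w\ge\delta^4$ and $w<\delta^4$ gives

$$\varsigma\le c\,(\sqrt L\,w_j+\delta^2).$$

Splitting the expectation at $|X|=\sqrt{2L}\,\varsigma$, we obtain a.e. on $Q$

$$\mathbb E[Xu^\delta]=\mathbb E[X(u^\delta-\bar u)]\le2\sqrt{2L}\,\varsigma\,m+c\,\varsigma\,e^{-L}\le c\,L\,w_jm+c\,\delta .$$

Now integrate over $D$ and use $b(Q)\le\eta$. ∎

Conversely, heavy cells provide admissible perturbations that are well correlated with noise.

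**Lemma 2.2.** *There is a constant $c_0\in(0,1]$ with the following property. Let $1\le k\le k(\eta)$. Then there are a subspace $E\subset Y$ of dimension $k$ and odd continuous maps $\pi:E\to E$ and $v:E\to L^\infty(D)$ with*

$$|v(g)|\le m,\qquad Sv(g)=c_0\eta\,\pi(g),\qquad\|\pi(g)\|\le\|g\|,$$

*such that a standard Gaussian vector $g$ in $E$ satisfies*

$$\mathbb E\big[(g,\pi(g))-\tfrac12\|\pi(g)\|^2\big]\ge k/10. \tag{2.3}$$

*Proof.* Choose $k$ cells of one class that are $\eta$-heavy. For $\theta\in\mathbb R^k$ put $T\theta:=S(\sum_Q\theta_Qm1_Q)$. The numbers $\beta_Q:=\theta_Q\int_Qm\,S^*v_Q\,d\mu$ satisfy $|\beta_Q|\ge\eta|\theta_Q|$. By Assumption 1.3,

$$|\beta|^2=\Big(T\theta,\sum_Q\beta_Qv_Q\Big)\le c\,\|T\theta\|\,|\beta| .$$

Hence $\|T\theta\|\ge c_0\eta|\theta|$ for a constant $c_0\in(0,1]$.

Let $E$ be the range of $T$, and let $K:=(c_0\eta)^{-1}T[-1,1]^k$. Since $\|c_0\eta T^{-1}\|\le1$, the set $K$ is an intersection of $k$ slabs as in Proposition 1.4(a). Parts (a) and (b) of that proposition give

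$$\mathbb E\operatorname{dist}(g,K)^2\le-2k\log0.68\le0.8\,k .$$

Let $\pi$ be the metric projection onto the symmetric convex set $K$. Then (2.3) follows from the identity

$$2(g,\pi(g))-\|\pi(g)\|^2=\|g\|^2-\operatorname{dist}(g,K)^2 .$$

Finally, set $v(g):=\sum_Q\theta_Qm1_Q$ with $\theta:=c_0\eta T^{-1}\pi(g)\in[-1,1]^k$. ∎

**Corollary 2.3.** *We have $k(\delta)\le c\,d$ and*

$$d\le c\,L^2\,\frac\eta\delta\,(k(\eta)+1)\qquad\text{for all }\eta\ge\delta. \tag{2.4}$$

*Proof.* Write $\delta d=\mathbb E(P\xi,y^\delta)+\mathbb E((I-P)\xi,y^\delta)$ with $P$ from Lemma 2.1. Then (2.4) follows from that lemma, Lemma 1.5(b) and (2.2).

For the first claim we may assume $k:=k(\delta)\ge1$. Apply Lemma 2.2 with $\eta=\delta$, and let $g$ be the projection of $\xi$ onto $E$. By (2.1), the control $\bar u+v(g)$ is a competitor in (1.3), and $\mathbb Ev(g)=0$. Hence

$$\mathbb EJ_z(u^\delta)-\delta^2d\le J_z(\bar u)+\mathbb E\big[\tfrac12\|Sv(g)\|^2-\delta(g,Sv(g))\big]\le J_z(\bar u)-\frac{c_0\delta^2k}{10}.$$

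By Jensen's inequality $J_z(\bar u)\le\mathbb EJ_z(u^\delta)$, which proves the claim. ∎

**2.2. The local minimax bound.** We can now prove the main result.

**Theorem 2.4.** *Let Assumptions 1.1 and 1.3 hold. There are constants $c_1,c_2,c_3>0$ such that for every $z\in Y$ and $\delta\in(0,1/e]$,*

$$\mathfrak M(z,c_2Lt)\ge c_3L^{-6}\,t^2\qquad\text{whenever } t>0,\ \ c_1L^3\delta^2\le t^2\le\delta^2d(z,\delta). \tag{2.5}$$

*In particular, if $t^2$ denotes either $\mathbb E\,\mathcal E_z(u^\delta)$ or $\mathbb E\|y^\delta-y_z\|^2$, then*

$$t^2\le c_1L^3\delta^2+c_3^{-1}L^6\,\mathfrak M(z,c_2Lt). \tag{2.6}$$

*Proof.* By Lemma 1.5(a) it suffices to prove (2.5).

*Step 1: a random desired state.* Put $\tau:=t/\delta$, $\vartheta:=\tau^2/d\in(0,1]$ and $\eta:=\delta/\vartheta$. By (2.4), $k(\eta)+1\ge c'\tau^2/L^2$. If $c_1$ is large, we can therefore fix an integer $k\le k(\eta)$ with

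$$c'\tau^2/L^2\le k\le\tau^2, \tag{2.7}$$

where $c'$ does not depend on $c_1$. Take $E$, $\pi$ and $v$ from Lemma 2.2. Let $g$ be standard Gaussian in $E$ and independent of $\xi$, and set

$$h:=\sigma g,\qquad\sigma:=\frac{30\,\delta\tau^2}{c_0k}\ge\delta .$$

*Step 2: the optimal state responds to $h$.* Let $u_\vartheta:=(1-\vartheta)u_z+\vartheta\bar u$. By convexity and Lemma 1.5(a),

$$\mathcal E_z(u_\vartheta)\le\vartheta\delta^2d=t^2.$$

The control $u':=u_\vartheta+\vartheta v(g)$ is admissible by (2.1), and $Su'=Su_\vartheta+c_0\delta\pi(g)$. Since $\pi$ is odd, (2.3) and (2.7) give

$$\mathbb E\,\mathcal E_z(u')\le t^2+\tfrac12\delta^2k\le2t^2,\qquad\mathbb E(h,Su')\ge\frac{\sigma c_0\delta k}{10}=3t^2 .$$

The control $u_{z+h}$ minimizes $\mathcal E_z(u)-(h,Su)$ over $U_{ad}$, and $\mathcal E_z\ge0$ there. Thus

$$\mathbb E(h,y_{z+h})\ge\mathbb E\big[(h,Su')-\mathcal E_z(u')\big]\ge t^2. \tag{2.8}$$

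*Step 3: the response cannot be estimated.* We use the argument behind the van Trees inequality [11]. Let $r:=2\sigma\sqrt k$. By (2.7), $r\le c_2Lt$ for a suitable $c_2$.

Let $\tilde y$ be any estimator. By (1.7), projecting it onto the ball of radius $r$ around $y_z$ does not increase its error for any $z'$ with $\|z'-z\|\le r$. So we may assume $\|\tilde y-y_z\|\le r$.

We apply $\tilde y$ to the data $z+h+\delta\xi$. With the projection $P_E$ onto $E$, put

$$W:=\sigma^{-2}h-\delta^{-1}P_E\xi .$$

This centered vector is jointly Gaussian with the data and uncorrelated with them. It is therefore independent of them, and $\mathbb E(W,\tilde y)=0$. Since $y_{z+h}$ is independent of $\xi$, (2.8) gives

$$\mathbb E(W,y_{z+h}-\tilde y)=\sigma^{-2}\,\mathbb E(h,y_{z+h})\ge t^2/\sigma^2 .$$

Moreover, $\mathbb E\|W\|^2\le2k/\delta^2$. By the Cauchy–Schwarz inequality and (2.7),

$$\mathbb E\|\tilde y-y_{z+h}\|^2\ge\frac{t^4\delta^2}{2k\sigma^4}=c\,\frac{\delta^2k^3}{\tau^4}\ge c'L^{-6}t^2. \tag{2.9}$$

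*Step 4: truncation.* The event $\|h\|>r$ has probability at most $e^{-k/2}$ by Proposition 1.4(c). On this event $\|\tilde y-y_{z+h}\|\le2\|h\|$. By the Cauchy–Schwarz inequality, its contribution to the left-hand side of (2.9) is at most

$$c\,\sigma^2k\,e^{-k/4}\le c\,L^2t^2e^{-k/4}.$$

By (2.7) we have $k\ge c'c_1L$. So for large $c_1$ this contribution is at most half of the right-hand side of (2.9). The remaining contribution is bounded by the worst-case risk of $\tilde y$ on the ball of radius $r$ around $z$. This proves (2.5). ∎

For the states there is a matching upper bound on the whole ball. Let $t^2=\mathbb E\|y^\delta-y_z\|^2$ and $r=c_2Lt$. By (1.7) and (2.6),

$$\sup_{\|z'-z\|\le r}\mathbb E\|y_{z'+\delta\xi}-y_{z'}\|^2\le2t^2+8r^2\le c\,L^8\big(\delta^2+\mathfrak M(z,r)\big).$$

Problem (1.3) need not be solved exactly. If $u\in U_{ad}$ minimizes it up to an error $\epsilon$, then $\|Su-y^\delta\|^2\le2\epsilon$. Any discretization or Tikhonov term that achieves $\epsilon\le c\,\delta^2$ thus changes the state error by $O(\delta)$ only.

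**2.3. A posteriori error estimate.** If $w\equiv1$, the numbers $b(Q)$ decay geometrically under subdivision. This allows us to bound the whole error by the variance.

**Proposition 2.5.** *Let Assumptions 1.1 and 1.3 hold with $w\equiv1$. Then*

$$\delta^2d\le c\,\big(L^{1+2n/a}\,V+\delta^2\big).$$

*Proof.* Let $\eta\le\delta$ and $\beta:=n/(n+a)$. A cell of $\mathcal Q_\delta$ has at most $2^{in}$ descendants in generation $i\ge0$, and their values of $b$ sum to at most $2^{-ia}\delta$. Hence the number of its $\eta$-heavy descendants is at most

$$\sum_{i\ge0}\min(2^{in},2^{-ia}\delta/\eta)\le c\,(\delta/\eta)^\beta .$$

All other $\eta$-heavy cells are $\delta$-heavy. With (2.2) and Corollary 2.3 we obtain

$$N(\eta)+1\le c\,(\delta/\eta)^\beta L\,(d+1).$$

Lemma 2.1 and the second bound in Lemma 1.5(b) now give

$$\delta(d+1)\le c\big((\delta/\eta)^\beta L\,(d+1)\,V\big)^{1/2}+c\,L^2(\eta/\delta)^{1-\beta}\,\delta(d+1)+c\,\delta ,$$

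where we may take $c\ge1$. Choose $\eta$ such that $c\,L^2(\eta/\delta)^{1-\beta}=\frac12$. Then $(\delta/\eta)^\beta=c'L^{2n/a}$. Absorbing the second term and dividing by $\sqrt{d+1}$ proves the claim. ∎

The variance can be observed from a single measurement by cloning the sample [15]. Simulate an independent white noise $\xi'$, solve two further control problems, and set

$$\Delta:=\|y_{z^\delta+\delta\xi'}-y_{z^\delta-\delta\xi'}\|.$$

**Theorem 2.6.** *Let Assumptions 1.1 and 1.3 hold with $w\equiv1$, and let $\delta\le1/4$. For every $z\in Y$ and $\tau>0$, the estimate*

$$\|y^\delta-y_z\|\le c\,L^{1/2+n/a}\,\big(\Delta+(1+\tau)\delta\big)$$

*holds with probability at least $1-2e^{-\tau^2/2}$. Conversely,*

$$\mathbb E\Delta^2\le2\,\mathbb E\|y_{z+\sqrt2\delta\xi}-y_z\|^2 .$$

*Proof.* The white noises $(\xi\pm\xi')/\sqrt2$ are independent. Hence $\mathbb E\Delta^2=2V(z,\sqrt2\delta)$, which implies the second claim.

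By (1.7), $\Delta$ is a $2\delta$-Lipschitz function of this pair of noises. So $\mathbb E\Delta^2\le(\mathbb E\Delta)^2+4\delta^2$. Lemma 1.5(a), (c) and Proposition 2.5 give

$$\mathbb E\|y^\delta-y_z\|^2\le2\delta^2d(z,\sqrt2\delta)\le c\,L^{1+2n/a}\big((\mathbb E\Delta)^2+\delta^2\big).$$

By Proposition 1.4(c), each of the inequalities

$$\mathbb E\Delta\le\Delta+2\delta\tau,\qquad\|y^\delta-y_z\|\le\mathbb E\|y^\delta-y_z\|+\delta\tau$$

fails with probability at most $e^{-\tau^2/2}$. ∎

Thus $\Delta$ yields a confidence ball for $y_z$ that is valid for all desired states. Up to logarithms, its radius is bounded in mean square by $\delta$ plus the actual error at noise level $\sqrt2\delta$.

## 3. Convergence rates under the measure condition

We turn to the error in the controls, under the condition used in [9, 20, 21].

**Assumption 3.1.** *There are $\kappa>0$ and $M>0$ such that $\mu\{|p_z|\le\epsilon\}\le M\epsilon^\kappa$ for all $\epsilon>0$.*

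Let $Z(\kappa,M)$ be the set of all $z\in Y$ with this property. No bound on $\|z\|$ is imposed. The condition is the analogue of the margin condition in classification, and the proof below follows the pattern known from that field [1].

For $z\in Z(\kappa,M)$ and $u\in U_{ad}$, (1.8) gives $\mathcal E_z(u)\ge\epsilon(\|u-u_z\|_{L^1(D)}-c\,\epsilon^\kappa)$ for every $\epsilon>0$. Optimizing $\epsilon$ yields the known growth condition

$$\|u-u_z\|_{L^1(D)}^{1+1/\kappa}\le c\,\mathcal E_z(u). \tag{3.1}$$

**Theorem 3.2.** *Let Assumption 1.1 hold, and set*

$$\gamma:=\max\Big(1,\ \frac{2s}{n+a(1+\kappa)}\Big).$$

(a) *For all $z\in Z(\kappa,M)$,*

$$\mathbb E\|u^\delta-u_z\|_{L^1(D)}\le c\,\delta^{\gamma\kappa},\qquad\mathbb E\,\mathcal E_z(u^\delta)\le c\,\delta^{\gamma(1+\kappa)} .$$

(b) *Suppose in addition that (1.5) holds, that $D$ is open and carries the Lebesgue measure, and that $u_a=-1$, $u_b=1$. Let $\kappa\le1$, let $M$ be large enough, and let $\delta$ be small. Then every estimator $\tilde u$ with values in $U_{ad}$ satisfies*

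$$\sup_{z\in Z(\kappa,M)}\mathbb E\|\tilde u-u_z\|_{L^1(D)}\ge c'\delta^{\gamma\kappa},\qquad\sup_{z\in Z(\kappa,M)}\mathbb E\,\mathcal E_z(\tilde u)\ge c'\delta^{\gamma(1+\kappa)} .$$

*Proof.* For $\kappa\le1$, let $\ell$ be a dyadic number comparable to $\delta^{(1-\kappa)/(n+a(1+\kappa))}$, with a small constant of proportionality. Put $\varepsilon:=\delta\ell^a$. Then

$$\varepsilon\sim\delta^\gamma,\qquad\delta^2\ell^{-n}\sim\varepsilon^{1+\kappa}. \tag{3.2}$$

(a) Let $P$ be an orthogonal projection of finite rank, and let $X:=S^*(I-P)\xi$. Pointwise,

$$\delta|X|\,|u^\delta-u_z|\le\tfrac12|p_z|\,|u^\delta-u_z|+c\,\delta|X|\,1_{\{|p_z|\le2\delta|X|\}} .$$

By (1.8) and Lemma 1.5(a), the expected integral of the first term on the right is at most $\delta^2d/2$. With Lemma 1.5(b) we obtain

$$\delta^2d\le2\delta^2\operatorname{rank}P+c\int_D\mathbb E\big[\delta|X|\,1_{\{|p_z|\le2\delta|X|\}}\big]\,d\mu. \tag{3.3}$$

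For $\kappa\le1$, let $P$ project onto the sum of the spaces $E_Q$ over all cells of side $\ell$. Its rank is at most $c\,\ell^{-n}$. For $\kappa>1$, take $P=0$ and $\varepsilon:=\delta$.

In both cases $\delta|X(x)|$ is stochastically dominated by $c\,\varepsilon|g|$, with a scalar standard normal variable $g$. By Fubini's theorem and Assumption 3.1, the integral in (3.3) is at most $c\,\varepsilon^{1+\kappa}$. Thus $\delta^2d\le c\,\varepsilon^{1+\kappa}$. The claims follow from Lemma 1.5(a), (3.1) and Jensen's inequality.

(b) Place $k\sim\ell^{-n}$ disjoint rows in $D$, each consisting of $2^q$ adjacent cubes of side $\ell$. Denote the centers in row $j$ by $x_{ji}$, $0\le i<2^q$. Define signs $\iota_i$ by

$$\sum_i\iota_i\lambda^i=\prod_{l=0}^{q-1}(1-\lambda^{2^l}).$$

Let $\rho:=\ell\varepsilon^{\kappa/n}$. For small $\delta$ we have $\rho\le\ell/8$ and $\varepsilon\le1/4$.

Choose $\bar p\in C_c^\infty(\mathbb R^n)$ such that

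- $\bar p=2\varepsilon|x-x_{ji}|^2/\rho^2$ for $|x-x_{ji}|\le\rho$,
- $\bar p\ge2\varepsilon$ for $\rho\le|x-x_{ji}|\le2\rho$,
- $\bar p=1$ on the rest of $D$.

Let $0\le\chi\le1$ be smooth, equal to one for $|x|\le\frac14$, and supported in $|x|<\frac12$. For $\theta\in\{\pm1\}^k$ put

$$p_\theta:=\bar p+\varepsilon\sum_{j,i}\theta_j\iota_i\,\chi\Big(\frac{x-x_{ji}}\ell\Big),\qquad u_\theta:=-\operatorname{sign}p_\theta,\qquad z_\theta:=Su_\theta-Bp_\theta,$$

with the map $B$ introduced after (1.5). Then $u_\theta$ is the optimal control for $z_\theta$, and $p_\theta$ is its adjoint state.

For $\epsilon<\frac12$, the set $\{|p_\theta|\le\epsilon\}$ lies in the balls of radius $2\rho$. For $\epsilon<\varepsilon/2$, it lies in shells of thickness $c\rho\epsilon/\varepsilon$ around the spheres of radius $\rho/\sqrt2$. Since $k\rho^n\sim\varepsilon^\kappa$ and $\kappa\le1$, its measure is at most $c\,\varepsilon^\kappa\min(1,\epsilon/\varepsilon)\le c\,\epsilon^\kappa$. For $\epsilon\ge\frac12$ the bound $c\,\epsilon^\kappa$ is trivial. Hence $z_\theta\in Z(\kappa,M)$ for large $M$.

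Changing one sign $\theta_j$ changes $u_\theta$ by

$$\pm2\sum_i\iota_i\,1_{\{|x-x_{ji}|<\rho/\sqrt2\}} .$$

By the choice of the $\iota_i$, the Fourier transform of this function is bounded by $c\rho^n\min(1,\ell|\nu|)^q$. By (1.4) and (3.2), $z_\theta$ therefore changes in norm by at most

$$c\,(\rho^n\ell^a+\varepsilon\ell^{-a})\le c\,\delta .$$

So the Kullback–Leibler divergence between neighboring data distributions is bounded. By Assouad's lemma [18, Theorem 2.12], every estimator of $\theta$ gets at least $c'k$ signs wrong on average, for some $\theta$.

Given $\tilde u$, estimate $\theta_j$ by the sign whose control is closer to $\tilde u$ in $L^1$ on row $j$. Each wrong sign forces an $L^1$-error of at least $c'\rho^n$ on that row. This proves the first bound. The second follows from (3.1) and Jensen's inequality. ∎

Method (1.3) attains these rates without knowledge of $\kappa$, $M$ or $\delta$. For $s=2$ and $\kappa\le1$, the rate for the controls is $\delta^{4\kappa/(3+\kappa)}$ if $n=2$ and $\delta^{8\kappa/(7+\kappa)}$ if $n=3$.

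## 4. Application to the optimal control of elliptic equations

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain. Let $Y=L^2(\Omega)$ and $s=2$, so that $a=2-n/2$.

**4.1. Verification of the assumptions.**

**Proposition 4.1.** *Assumptions 1.1 and 1.3 hold in the following cases.*

(a) *The state solves $-\Delta y=u1_D$, $y|_{\partial\Omega}=0$, where $D$ is open with $\overline D\subset\Omega$. Here $w\equiv1$.*

(b) *The boundary $\partial\Omega$ is smooth. The state solves either $-\Delta y+y=u$, $\partial_\nu y=0$ with $D=\Omega$, or $-\Delta y+y=0$, $\partial_\nu y=u$ with $D=\partial\Omega$ and the surface measure. Here $w\equiv1$.*

(c) *The domain $D=\Omega\subset\mathbb R^2$ is a convex polygon, and the state solves $-\Delta y=u$, $y|_{\partial\Omega}=0$. Here $w=\min(1,\operatorname{dist}(\cdot,\partial\Omega))$.*

*Hence Theorems 2.4 and 3.2(a) apply in all three cases, and Theorem 2.6 applies in cases (a) and (b).*

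*Proof.* In each case $S$ is injective. We write $\ell=2^{-j}$.

(a) We have $\|Su\|=\sup_p\int_Dup\,d\mu\,/\|\Delta p\|$, where $p\in H_0^1(\Omega)$ and $\Delta p\in L^2(\Omega)$. Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $D$. Interior regularity gives $\|\chi p\|_{H^2(\mathbb R^n)}\le c\|\Delta p\|$. Conversely, $\|\Delta(\chi\varphi)\|\le c\|\varphi\|_{H^2(\mathbb R^n)}$. This proves (1.5).

In cases (b) and (c), the adjoint equation is $H^2$-regular and $\Omega$ is an extension domain. So Assumption 1.1 holds.

(b) The cells of finitely many coarse levels may be left out. For a finer cell $Q$ with $\operatorname{dist}(Q,\partial\Omega)\ge\ell$, let $\varphi_Q$ be a standard cutoff that equals one on $Q$ and is supported within distance $\ell/2$ of $Q$. For the other cells let

$$\varphi_Q(x):=\chi\big(\operatorname{dist}(x,\partial\Omega)/\ell\big)\,\chi\big(|\Pi x-x_Q|/\ell\big).$$

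Here $x_Q\in Q$, and $\Pi$ is the nearest point projection onto $\partial\Omega$. The function $\chi$ is smooth, compactly supported, and equal to one on a sufficiently long interval $[0,c]$.

Then $\varphi_Q=1$ on $Q$ and $\partial_\nu\varphi_Q=0$. The elements $v_Q:=\ell^a(1-\Delta)\varphi_Q$ satisfy $\|v_Q\|\le c$ and $S^*v_Q=\ell^a\varphi_Q|_D$. Boundedly many classes suffice to make the supports disjoint within each class.

(c) We have

$$\int_{\mathbb R^2}\min(1,r|\nu|)^2(1+|\nu|^2)^{-2}\,d\nu\le c\,r^2(1+|\log r|).$$

So functions in the unit ball of $H^2(\mathbb R^2)$ have the modulus of continuity $c\,r(1+|\log r|)^{1/2}$. Since $S^*v$ vanishes on $\partial\Omega$, the required bound on $\|G\|$ follows.

Leave out the cells whose tripled square meets two closed edges. There are boundedly many of them on each level. Let $\chi_Q$ be the cutoff from Section 1.2. If the tripled square meets no edge, set $\varphi_Q:=\ell\chi_Q$. If it meets one edge, set $\varphi_Q:=\lambda\chi_Q$, where $\lambda$ is the distance to the line through that edge.

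By convexity, $\lambda$ is affine on $\Omega$ and $\lambda\ge\operatorname{dist}(\cdot,\partial\Omega)$. Thus $\varphi_Q\in H^2(\Omega)\cap H_0^1(\Omega)$, $\varphi_Q\ge w_j$ on $Q$, and $\|\Delta\varphi_Q\|\le c$. Take $v_Q:=-\Delta\varphi_Q$ and form classes with disjoint tripled squares. ∎

Case (c) contains both numerical examples of [20], after the fixed source term is absorbed into $z$.

**4.2. A counterexample in three dimensions.** Case (c) has no analogue for general convex domains in $\mathbb R^3$. In a thin layer near a Dirichlet boundary, the control can follow the noise almost without changing the state.

Let $D=\Omega$ be the unit ball in $\mathbb R^3$, let $S$ be the solution operator of the Dirichlet problem, and let $u_a=-1$, $u_b=1$. Assumption 1.1 holds with $s=2$. Put

$$p:=(1-|x|^2)^{5/2},\qquad z:=S(-1)+\Delta p .$$

Then $u_z=-1$ and $p_z=p$.

**Proposition 4.2.** *In this example, for small $\delta$ and all $r\le1$,*

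$$c'\delta^{7/4}\le\mathbb E\,\mathcal E_z(u^\delta)\le c\,\delta^{7/4},\qquad\tfrac12\mathfrak M(z,r)\le\sup_{\|z'-z\|\le r}\mathcal E_{z'}(u_z)\le c\,r^{21/10}.$$

*Consequently, (2.6) fails for the excess cost, even with arbitrary powers of $L$.*

*Proof.* Let $\rho:=1-|x|$. The embedding $H^2\subset C^{1/2}$ gives $\|G\|\le c\rho^{1/2}$. Testing with a bump of radius $\rho/2$ gives $\|G\|\ge c'\rho^{1/2}$. By the inequalities of Hardy and Sobolev,

$$\|Sv/\rho\|_{L^6(\Omega)}\le c\|\nabla Sv\|_{L^6(\Omega)}\le c\|v\|. \tag{4.1}$$

Inequality (3.3) was derived without Assumption 3.1. With $P=0$ and a scalar standard normal variable $g$, it yields

$$\delta^2d\le c\,\mathbb E\int_0^1\delta\rho^{1/2}|g|\,1_{\{\rho^2\le c\delta|g|\}}\,d\rho\le c\,\delta^{7/4}.$$

By Lemma 1.5(a), this bounds the expected excess cost. It also bounds $\mathbb E\|e\|^2$, where $e:=y^\delta-y_z$.

For the lower bound, consider the layer $A:=\{\sqrt\delta<\rho<2\sqrt\delta\}$, whose measure is of order $\delta^{1/2}$. On $A$, both $p$ and $\delta\|G\|$ are of order $\delta^{5/4}$. So for a.e. $x\in A$, the event

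$$\delta(S^*\xi)(x)>p(x)+\delta^{5/4}$$

has probability at least $c'$. By the inequalities of Chebyshev and Hölder and by (4.1),

$$\mathbb E\,\mu\{x\in A:|Se|>\delta^{5/4}\}\le c\,\delta^{-5/2}\,\delta\,\mu(A)^{2/3}\,\mathbb E\|e\|^2\le c\,\delta^{7/12}=o(\delta^{1/2}).$$

Therefore the adjoint state $p+Se-\delta S^*\xi$ of (1.3) is negative on a subset of $A$ of expected measure at least $c'\delta^{1/2}$. On this subset $u^\delta=1$. Now (1.8) gives $\mathbb E\,\mathcal E_z(u^\delta)\ge c'\delta^{5/4+1/2}$.

Finally, let $z'=z+h$ with $\|h\|\le r$. The gradient of $J_{z'}$ at $u_z$ is $p-Sh$. By convexity and (4.1), for every $\rho_0\in(0,1]$,

$$\begin{aligned}\tfrac12\mathcal E_{z'}(u_z)\le\int_\Omega(Sh-p)_+\,dx&\le\int_{\{\rho<\rho_0\}}|Sh|\,dx+\int_{\{\rho\ge\rho_0\}}|Sh|^6p^{-5}\,dx\\&\le c\,\big(r\rho_0^{11/6}+r^6\rho_0^{-13/2}\big).\end{aligned}$$

The choice $\rho_0=r^{3/5}$ gives the bound $c\,r^{21/10}$. The bound for $\mathfrak M$ follows from (1.8), applied to the constant estimator $y_z$. ∎

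Thus the mapping property $S^*:Y\to L^\infty(D)$ alone does not make (1.3) locally optimal. We do not claim that the powers of $L$ in Theorems 2.4 and 2.6 are the best possible, and we do not know whether Theorem 2.6 extends to case (c).
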